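# A Short Proof That Sequential Co-clustering Has Fewer Local Optima

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bekkerman and Scholz showed that every local optimum of sequential co-clustering (SCC) is a local optimum of information-theoretic co-clustering (IT-CC), and that the converse fails. We prove the inclusion directly from the definitions, by adding and subtracting one sum and applying $\log u\le u-1$. The proof needs no reformulation of either algorithm, and it allows zero entries and emptied clusters. For strictness we give an exact, tie-free example of the smallest possible size. A linearity argument then extends the result to an IT-CC step that breaks ties arbitrarily.

**Keywords:** Co-clustering, mutual information, local optima, Hartigan's method

## 1. INTRODUCTION

A practitioner who clusters the rows and columns of a large table can choose between two ways of improving a solution:

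- **Move all points at once.** IT-CC [6] sends every point to its closest centroid, and recomputes the centroids afterwards. This is easy to parallelize.
- **Move one point at a time.** SCC [4], which descends from the sequential Information Bottleneck [10], tests each move against the objective itself.

The main theoretical result of Bekkerman and Scholz [4, Propositions 3.1 and 3.2] explains why the second method is worth parallelizing too. Wherever SCC is stuck, IT-CC is stuck as well, but SCC escapes some solutions that trap IT-CC.

This paper gives a simpler proof of both claims. Section 2 defines the objective. Section 3 reviews earlier proofs, defines the algorithms, and proves the two claims. Section 4, which those proofs do not need, treats ties.

## 2. THE CO-CLUSTERING OBJECTIVE

Let $p$ be a distribution on a finite set $X\times Y$, with rows and columns of zero mass discarded. Let $\tilde X$ and $\tilde Y$ be partitions of $X$ and $Y$ into nonempty clusters. We write $a,b,c$ for row clusters and $z$ for column clusters, and set $p(x,z)=\sum_{y\in z}p(x,y)$. The *cluster table*, its row sums, and its conditionals are

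$$T(c,z)=\sum_{x\in c}p(x,z),\qquad T(c)=\sum_z T(c,z),\qquad T(z|c)=\frac{T(c,z)}{T(c)}.$$

Both algorithms aim to maximize the mutual information $H(\tilde Y)-H(\tilde Y|\tilde X)$, that is,

$$I(T)=H(\tilde Y)+\sum_{c,z}T(c,z)\log T(z|c). \tag{1}$$

Logarithms are natural, and a term with coefficient zero is zero. Moving rows between clusters does not affect $H(\tilde Y)$. The objective and both algorithms are symmetric in rows and columns, so we state the details for rows.

The only inequality we need is

$$s\log\frac st\ \ge\ s-t\qquad(s,t\ge0),\quad\text{with equality iff } s=t. \tag{2}$$

For $s,t>0$ this is $\log u\le u-1$ at $u=t/s$. For $s=0$ it reads $0\ge -t$, and for $t=0<s$ the left side is $+\infty$.

## 3. BATCH AND SEQUENTIAL CLUSTERING

### 3.1 Goals and Related Work

Our goal is a proof that remains short when all its supporting facts are counted. We know of three earlier routes to results of this kind.

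Bekkerman and Scholz [4] adapt the technique of Dhillon et al. [6], in which the centroids are held fixed during a move and refitted afterwards. They start from the equivalence between information loss and a KL approximation error, and reformulate both the local and the global objective. They then introduce hybrid centroids and complete a seven-step chain of relations.

A second route computes the exact effect of a move. SCC is a form of Hartigan's method [7], for which Telgarsky and Vattani [11] prove the inclusion in the Euclidean case. Slonim et al. [9] give a closed-form move cost for Bregman divergences. Closest to our work, Li et al. [8, Lemma 4.1] split the change in a Bregman clustering loss into a difference of distances and two centroid-shift terms. They assume data in the interior of the domain, which for KL excludes zeros. Applying their lemma here also requires converting (1) into such a loss.

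A third route observes that optimizing one label jointly with the centroids is at least as powerful as optimizing that label alone. Balanov et al. [1, Proposition 3.2] use this principle for EM. The last step is immediate, but for co-clustering one must first express (1) through the IT-CC distances and show that the centroids are optimal representatives (see [2, 6]).

We avoid these preparations by working only with the cluster table and with a *difference* of two distances. The ingredients are known. Equation (4) below is the KL form of the identity of Li et al., and the sign of its second term is Gibbs' inequality, used in the same role in [3, 4, 6]. Our contributions are the direct derivation, the example, and the argument of Section 4.

### 3.2 IT-CC

IT-CC represents a row cluster $c$ by the centroid $q(y|c)=p(y|z)\,T(z|c)$, where $z$ is the cluster of $y$. The distance from row $x$ to $c$ is

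$$d(x,c)=\sum_y p(y|x)\log\frac{p(y|x)}{q(y|c)}. \tag{3}$$

It is finite exactly when $T(c,z)>0$ for every $z$ with $p(x,z)>0$. In particular, it is finite for $x\in c$.

A *row step* sends every row to a closest cluster and then recomputes the centroids. IT-CC alternates row steps and column steps. As in [4, Equation (8)], a point moves only to a strictly closer cluster. The pair $(\tilde X,\tilde Y)$ is a *local optimum of IT-CC* if no row or column has a cluster strictly closer than its own. The algorithm then changes neither the clusterings nor the objective.

### 3.3 Sequential Co-clustering

SCC moves a single row or column to another cluster when this increases $I$. The pair $(\tilde X,\tilde Y)$ is a *local optimum of SCC* if no such move exists.

**PROPOSITION 3.1.** *If $x\in a$ and $d(x,b)$ is finite, then moving $x$ to $b$ changes $I$ by at least $p(x)\,[d(x,a)-d(x,b)]$, and likewise for columns. Hence every local optimum of SCC is a local optimum of IT-CC.*

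PROOF. The new table $S$ is $T$ with the vector $(p(x,z))_z$ shifted from row $a$ to row $b$. Since $d(x,b)$ is finite, $S$ vanishes wherever $T$ does, so we sum only over cells with $T(c,z)>0$. Using (1), and adding and subtracting $\sum S(c,z)\log T(z|c)$, we get

$$I(S)-I(T)=\underbrace{\sum_{c,z}\big[S(c,z)-T(c,z)\big]\log T(z|c)}_{G(S)}+\underbrace{\sum_{c,z}S(c,z)\log\frac{S(c,z)}{S(c)\,T(z|c)}}_{R(S)}. \tag{4}$$

When two distances (3) are subtracted, the factors $p(y|x)$ and $p(y|z)$ inside the logarithm cancel. Thus

$$G(S)=\sum_z p(x,z)\log\frac{T(z|b)}{T(z|a)}=p(x)\,[d(x,a)-d(x,b)].$$

By (2),

$$R(S)\ \ge\ \sum_{c,z}\big[S(c,z)-S(c)\,T(z|c)\big]=1-1=0.$$

This proves the bound. In particular, a point with a strictly closer cluster gives SCC an improving move. □

For strictness we use zeros to trap IT-CC, an effect studied by Dhillon and Guan [5].

**PROPOSITION 3.2.** *The inclusion is strict. There is a $3\times2$ table with a pair of clusterings that SCC improves, although every row and column is strictly closest to its own cluster.*

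PROOF. Put each column in its own cluster, and take

$$p=\frac15\begin{pmatrix}2&0\\1&1\\0&1\end{pmatrix},\qquad T=\frac15\begin{pmatrix}3&1\\0&1\end{pmatrix},\qquad S=\frac15\begin{pmatrix}2&0\\1&2\end{pmatrix}.$$

Here $T$ belongs to the row clustering $\{x_1,x_2\},\{x_3\}$, and $S$ results from moving $x_2$.

At $T$ the row centroids are $(\frac34,\frac14)$ and $(0,1)$. The column centroids are $(\frac12,\frac12,0)$ and $(\frac14,\frac14,\frac12)$. For $x_1,x_2,x_3,y_1,y_2$, the distance to the other cluster exceeds the distance to the current one by $\infty,\ \infty,\ \log4,\ \log2,\ \infty$, respectively. So IT-CC moves nothing. However, by (1),

$$5\,[I(S)-I(T)]=\log\frac{2^2}{3^3}-\log\frac{3^3}{4^4}=\log\frac{1024}{729}>0.\qquad\square$$

No table with fewer than six entries can serve. Such a table has one row, has one column, or is $2\times2$. After any move, one side then has a single nonempty cluster, so $I=0$.

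## 4. TIE BREAKING

An implementation of IT-CC might move a point between two equally close clusters. The proof in [4] does not cover this case. Li et al. [8, Theorem 4.3] treat ties when all centroids are distinct. Equation (4) handles them without that assumption.

**PROPOSITION 4.1.** *At a local optimum of SCC, an IT-CC step leaves $I$ unchanged, however it breaks ties.*

PROOF. Consider a row step, and let $S_1,\dots,S_m$ be the tables obtained by making each of its moves alone. The proof of Proposition 3.1 gives $G(S_i)\ge0$ and $R(S_i)\ge0$. Their sum is at most zero because SCC is stuck, so both vanish. By the equality case of (2), each $S_i$ therefore solves the system

$$G(S)=0,\qquad S(c,z)=S(c)\,T(z|c)\quad\text{for all }c,z.$$

These equations are affine in $S$, and $T$ solves them too. Hence so does $S=T+\sum_i(S_i-T)$, the table after the whole step. This table vanishes wherever $T$ does and has the same column sums, so (4) applies and gives $I(S)=I(T)$. □

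With arbitrary ties, the restriction to one step is necessary. Let $p$ be uniform on $\{1,2\}^2\cup\{3,4\}^2$, and cluster both sides as $\{1,3\},\{2,4\}$. Changing only one side leaves $I=0$, so SCC is stuck. While $I=0$, all centroids on a side coincide. A row step followed by a column step may therefore produce $\{1,2\},\{3,4\}$ on both sides, where $I=\log 2$.

## 5. CONCLUSION

The inclusion of Bekkerman and Scholz follows from one rearrangement of the objective and one scalar inequality. This is the simplest complete proof we know. The saving lies in the supporting steps that disappear, while the underlying inequality is the same as in earlier proofs.

That inequality cannot be avoided in the quantitative bound of Proposition 3.1. Given distributions $u$ and $w>0$, choose $\varepsilon\in(0,1)$ with $v=w-\varepsilon u\ge0$. Normalize the table with rows $\varepsilon u,v,v$, use singleton column clusters, and move the second row from the first row's cluster to the third row's. Then $R(S)=\frac{\varepsilon}{2-\varepsilon}D_{KL}(u\|w)$, so any proof of the bound also proves Gibbs' inequality.
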